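# A Short Deterministic Proof of the Convergence of SPRINT-SVRG

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative prediction (PP), the deployed model determines the distribution of the data. For smooth non-convex losses, Xie, Zhu, Liu, Khalili and Zhang proved that their variance-reduced method SPRINT-SVRG reaches an $\mathcal O(\epsilon^2+\epsilon^4)$ neighborhood of a stationary performatively stable (SPS) solution at rate $\mathcal O(1/T)$, with no bound on the gradient variance. Their proof uses moment estimates for a biased estimator and two Lyapunov sequences with recursively defined weights. We give a proof of about one page that needs neither, and takes no expectation over the sampling. At the prescribed step size, all search directions and true gradients of an epoch lie in one small ball. Every step is therefore a full-gradient step up to a relative error of $1/7$, whichever samples are drawn. The resulting bound implies the original one, constants included, and has no $\epsilon^4$ term. The same argument determines the worst-case error neighborhood up to a factor of $12/11$.

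## 1 Introduction

People react to the predictions made about them, so deploying a model changes the data it will later see. Perdomo et al. (2020) describe this by a map $\theta\mapsto\mathcal D(\theta)$ from parameters $\theta\in\mathbb R^d$ to data distributions. Given a loss $\ell$, the *decoupled performative risk* and the *performative risk* are

$$
\mathcal J(\theta;\theta')=\mathbb E_{z\sim\mathcal D(\theta')}[\ell(z;\theta)],\qquad \mathcal V(\theta)=\mathcal J(\theta;\theta).
$$

We write $\nabla\mathcal J$ for the gradient in the first argument. When $\ell$ is non-convex, one looks for a model that is nearly stationary on the data it induces.

**Definition 1.1** ($\delta$-SPS solution; Li & Wai, 2024). A point $\theta$ is a $\delta$-SPS solution if $\|\nabla\mathcal J(\theta;\theta)\|^2\le\delta$.

Li & Wai (2024) showed that stochastic gradient descent with greedy deployment (SGD-GD) finds such points at rate $\mathcal O(1/\sqrt T)$, up to an error that grows with the gradient variance. Xie et al. (2026) obtained the rate $\mathcal O(1/T)$ and a variance-independent error with SPRINT-SVRG, which corrects each stochastic gradient using a full gradient stored at a snapshot.

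The stored gradient comes from an outdated distribution, so the corrected estimator is biased. Xie et al. bound its bias, its first and second moments, and the growth of the distance to the snapshot. They combine these estimates in two successive Lyapunov sequences, whose weights are controlled by a backward induction. We ask whether this is necessary.

> **(Q)**: Does the convergence of SPRINT-SVRG follow from a one-step descent inequality for the performative risk alone?

It does, because the prescribed step size keeps each epoch short. Let $M$ be the length of the longest search direction in an epoch. Then every search direction and every true gradient of that epoch is within $M/16$ of the stored gradient. All these vectors are thus nearly equal relative to their length, and there is no need to separate bias from noise.

Our contributions are as follows.

- We prove the main theorem of Xie et al. at full strength from this observation (Theorem 5.3). The algorithm and assumptions are unchanged, their step size is covered, and our bound is at most theirs. It holds for **every** sequence of sampled indices.
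- We draw two further conclusions that the main proof does not need. The worst-case error neighborhood lies between $L_1^2\epsilon^2$ and $\frac{12}{11}L_1^2\epsilon^2$ (Proposition 5.5), and one of the smoothness assumptions can be dropped (Proposition 5.6).

Sec. 2 discusses earlier work, and Sec. 3 fixes the setting. Sec. 4 recalls the algorithm and the theorem to be proved. Sec. 5 gives the analysis and Sec. 6 concludes. Appendices A–C contain the proof of the main theorem.

## 2 Related work

Three lines of work bear on our proof.

**1) Finding stable solutions in PP.** Perdomo et al. (2020), Mendler-Dünner et al. (2020) and Drusvyatskiy & Xiao (2023) analyze gradient methods for strongly convex losses; Kehrenberg et al. (2026) survey the area. For non-convex losses, Li & Wai (2024) split the change in $\mathcal V$ into a descent step under a frozen distribution and a residual due to the shift. We use their split, as do Xie et al. (2026). Li & Wai also note that exact gradients give an $\mathcal O(\epsilon^2)$ error. We know of no proof of the theorem of Xie et al. other than the original one.

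**2) Analyses of non-convex SVRG.** SVRG is due to Johnson & Zhang (2013). The Lyapunov function adapted by Xie et al. comes from Reddi et al. (2016). For a fixed distribution, Li & Li (2018) avoid that function by showing that the objective decreases in expectation over a whole epoch; see also Ge et al. (2019). Their argument still estimates the variance and cancels it against terms from other iterations. Ours needs neither step, since descent holds at each iteration separately.

**3) Gradient methods with deterministic errors.** The robustness of gradient descent to small relative errors is classical (Polyak, 1987); see Vernimmen & Glineur (2025) for recent results. Gürbüzbalaban et al. (2017) treat the incremental aggregated gradient method as perturbed gradient descent, and bound its error by a maximum over recent iterates. Malinovsky et al. (2021) analyze cyclic SVRG deterministically, with a step size inversely proportional to the epoch length. These last two works concern convex problems with fixed data, and they are the closest to ours in method. What we add is the observation that SPRINT-SVRG, as tuned by Xie et al., has a small relative error at every step despite the distribution shift.

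## 3 Preliminaries

We use the setting of Xie et al. (2026). There are $n$ individuals, and individual $i$ reports $z_i(\theta)\in\mathcal Z$ when $\theta$ is deployed. Thus $\mathcal D(\theta)=\frac1n\sum_{i=1}^n\delta_{z_i(\theta)}$. Norms are Euclidean, and $\nabla\ell$ is the gradient in $\theta$. The following conditions are imposed for all $z,z'\in\mathcal Z$ and $\theta,\theta'\in\mathbb R^d$.

**Assumption 3.1** (Smoothness and lower bound). We have $\ell\ge\ell^\star>-\infty$, and

- (a) $\|\nabla\ell(z;\theta)-\nabla\ell(z;\theta')\|\le L\|\theta-\theta'\|$;
- (b) $\|\nabla\ell(z;\theta)-\nabla\ell(z';\theta)\|\le L_0\|z-z'\|$.

**Assumption 3.2** ($\epsilon$-sensitivity). The Wasserstein-1 distance satisfies $W_1(\mathcal D(\theta),\mathcal D(\theta'))\le\epsilon\|\theta-\theta'\|$.

**Assumption 3.3** (Lipschitz loss). $|\ell(z;\theta)-\ell(z';\theta)|\le L_1\|z-z'\|$.

Two standard consequences (Drusvyatskiy & Xiao, 2023; Li & Wai, 2024) are

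$$
|\mathcal J(\theta;x)-\mathcal J(\theta;y)|\le L_1\epsilon\|x-y\|, \tag{1}
$$

$$
\|\nabla\mathcal J(\theta;x)-\nabla\mathcal J(\theta;y)\|\le L_0\epsilon\|x-y\|. \tag{2}
$$

Indeed, if $\phi$ is $K$-Lipschitz and $(Z,Z')$ is a coupling of $\mathcal D(x)$ and $\mathcal D(y)$, then $\|\mathbb E\phi(Z)-\mathbb E\phi(Z')\|\le K\,\mathbb E\|Z-Z'\|$. Take the infimum over couplings, with $\phi=\ell(\cdot;\theta)$ or $\phi=\nabla\ell(\cdot;\theta)$.

## 4 The SPRINT-SVRG algorithm

The algorithm runs $S$ epochs of $m$ steps, so $T=Sm$. We number the iterates consecutively: our $\theta_{sm+k}$ is $\theta_k^{s+1}$ in Xie et al. The true gradient at time $t$ is denoted by

$$
g_t=\nabla\mathcal J(\theta_t;\theta_t).
$$

> **Algorithm 1** (SPRINT-SVRG; Xie et al., 2026). Input: $\theta_0$ and a step size $\gamma>0$.
>
> For $s=0,\dots,S-1$:
>
> 1. Set $\tilde\theta=\theta_{sm}$ and compute $\tilde g=\nabla\mathcal J(\tilde\theta;\tilde\theta)$ from the whole population.
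> 2. For $t=sm,\dots,sm+m-1$, draw $i_t$ uniformly from $\{1,\dots,n\}$, observe $z=z_{i_t}(\theta_t)$, and set
> $$v_t=\nabla\ell(z;\theta_t)-\nabla\ell(z;\tilde\theta)+\tilde g,\qquad \theta_{t+1}=\theta_t-\gamma v_t.$$
>
> Output one of $\theta_0,\dots,\theta_{T-1}$, chosen uniformly.

The theorem of Xie et al. is phrased in terms of the constants of its proof, which we collect from their Lemma 5.1 and Appendix D. Fix $\beta\ge4L+\frac43L_0\epsilon$, and put

$$
p(c)=\tfrac12+\tfrac12\beta L_0\epsilon+c(\beta+2L_0\epsilon),\qquad q(c)=(2L^2+L_0^2\epsilon^2)(L+2c).
$$

Their Lyapunov weights are $c_m=0$ and $c_k=c_{k+1}+\gamma\,p(c_{k+1})+\gamma^2q(c_{k+1})$. Their descent coefficients are

$$
\Gamma_k=\gamma\Big(1-\frac{c_{k+1}+L_0\epsilon/2}{\beta}-2L\gamma-4c_{k+1}\gamma\Big),\qquad 0\le k<m.
$$

Their step size is

$$
\gamma=\min\Big\{1,\ \frac1{8L+\frac83L_0\epsilon},\ \frac{\omega L_0\epsilon}{C_0+C_1}\Big\},\qquad\text{where }\ \omega L_0\epsilon=\frac L{8m}. \tag{3}
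$$

Here $C_0$ and $C_1$ bound the coefficients of $\gamma$ and $\gamma^2$ in the recursion, for weights up to $L/4$. That is, $C_0\ge p(L/4)$ and $C_1\ge q(L/4)$. Our derivation of the convergence bound uses only $C_0\ge p(0)$ and $C_1\ge q(0)$.

**Proposition 4.1** (Xie et al., 2026, Theorem 5.4). *Let Assumptions 3.1–3.3 hold, let $\gamma$ be given by (3), and put $\Delta_0=\mathcal V(\theta_0)-\ell^\star$. If $0<\Gamma\le\Gamma_k-\gamma/4$ for all $k$, then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_t\|^2\le\frac{\Delta_0}{T\Gamma}+\frac\gamma\Gamma\big(L_0^2L_1^2\epsilon^4+2L^2L_1^2\epsilon^2+2L_1^2\epsilon^2\big). \tag{4}
$$

*One may take $\Gamma=\Theta(\gamma)$, for instance $\Gamma=\gamma/8$.*

This is the statement we reprove. Table 1 compares the analyses.

| Literature | Algorithm | Quantity telescoped | Bound holds | Rate | Error neighborhood |
|---|---|---|---|---|---|
| Li & Wai (2024) | SGD-GD | $\mathcal V$ | in expectation | $\mathcal O(1/\sqrt T)$ | depends on the variance |
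| Xie et al. (2026) | SPRINT-SVRG | $\mathcal V+c_k\lVert\theta-\tilde\theta\rVert^2$ | in expectation | $\mathcal O(1/T)$ | $\mathcal O(\epsilon^2+\epsilon^4)$ |
| This work | SPRINT-SVRG | $\mathcal V$ | for all indices | $\mathcal O(1/T)$ | $\mathcal O(\epsilon^2)$ |

*Table 1: Convergence analyses for non-convex PP.*

## 5 Convergence analysis of SPRINT-SVRG

**Assumptions.** Unless stated otherwise, Assumptions 3.1–3.3 hold, the indices $i_t$ are arbitrary, and the step size $\gamma>0$ satisfies

$$
m\gamma\,(L+L_0\epsilon)\le\tfrac1{16}. \tag{5}
$$

**Overview of the proof.** We (i) **bound the relative error** of $v_t$, (ii) deduce **one-step descent** of $\mathcal V$, and (iii) **sum over $t$** and check that (3) implies (5).

**Step 1: Bound the relative error.**

**Lemma 5.1.** *For every $t$, $\ \|g_t-v_t\|\le\frac17\|v_t\|$.*

The proof, in App. A, is the ball argument from the introduction. It uses only one property of the estimator, namely $\|v_t-\tilde g\|\le L\|\theta_t-\tilde\theta\|$. This holds because the two sample gradients in $v_t$ are evaluated at the same data point.

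**Step 2: Show descent of the performative risk.**

**Lemma 5.2.** *For every $t$,*

$$
\mathcal V(\theta_{t+1})\le\mathcal V(\theta_t)-\tfrac34\gamma\|g_t\|^2+2\gamma L_1^2\epsilon^2 .
$$

The proof, in App. B, inserts Lemma 5.1 into the usual smoothness inequality. In particular, $\mathcal V$ decreases at every iterate that is not already a $\frac83L_1^2\epsilon^2$-SPS solution.

**Step 3: Establish convergence.**

**Theorem 5.3** (Convergence for every index sequence). *Under Assumptions 3.1–3.3 and condition (5), every run of Algorithm 1 satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\|g_t\|^2\le\frac{4\Delta_0}{3\gamma T}+\frac83L_1^2\epsilon^2 . \tag{6}
$$

*Hence (4) holds for every $\Gamma\in(0,\frac34\gamma]$. The step size (3) satisfies (5), and Proposition 4.1 follows.*

The proof is in App. C. It applies equally to minibatches, to cyclic orders, and even to the choice $v_t=\tilde g$. At this step size, then, the guarantee comes from the snapshot gradient and owes nothing to random sampling.

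**IFO complexity.** An epoch uses $n+2m$ per-sample gradients, or incremental first-order oracle (IFO) calls. Requiring the first term of (6) to be at most $\delta$ gives the following.

**Corollary 5.4.** *Let $0<\delta\le\Delta_0$. The average in (6) is at most $\delta+\frac83L_1^2\epsilon^2$ after $(n+2m)\lceil4\Delta_0/(3m\gamma\delta)\rceil$ IFO calls.*

For $\gamma=\Theta(n^{-\alpha})$ and $m=\Theta(n^{\alpha/2})$ with $\alpha\in(0,1)$, this is the bound $\mathcal O((n^\alpha+n^{1+\alpha/2})\Delta_0/\delta)$ of Xie et al. For $m\le n$ and equality in (5), it is $\mathcal O(n\Delta_0/\delta)$, the same order as with full gradients. Both estimates treat $L$, $L_0$ and $\epsilon$ as constants.

**Size of the error neighborhood.** Xie et al. suggest that other variance-reduced estimators might remove the error neighborhood. Under the present assumptions no method can do so, and SPRINT-SVRG is close to the limit.

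**Proposition 5.5.** *(i) Under the hypotheses of Theorem 5.3, every run satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\|g_t\|^2\le\frac{2\Delta_0}{\gamma T}+\frac{12}{11}L_1^2\epsilon^2 .
$$

*(ii) For all $L,L_0,L_1,\epsilon>0$, some instance satisfying Assumptions 3.1–3.3 has $\|\nabla\mathcal J(\theta;\theta)\|^2=L_1^2\epsilon^2$ at every $\theta$.*

**Extension to gradients that are not Lipschitz in the data.** Li & Wai (2024) do not need Assumption 3.1(b) for SGD-GD. It can be dropped for SPRINT-SVRG as well, and the step size can then be chosen without knowing $\epsilon$.

**Proposition 5.6.** *Suppose that Assumptions 3.1–3.3 hold, except possibly 3.1(b), and replace (5) by $m\gamma L\le\frac1{16}$. Then every run satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\|g_t\|^2\le\frac{2\Delta_0}{\gamma T}+2L_1^2\epsilon^2 .
$$

Both propositions are proved in App. D.

## 6 Conclusion and future work

At the step size of Xie et al., SPRINT-SVRG is repeated gradient descent with a small relative error, and their theorem follows by telescoping the performative risk. Our argument needs $m\gamma L$ to be small, which their choice of step size guarantees. It does not reach the longer epochs with which SVRG improves on gradient descent for a fixed distribution (Reddi et al., 2016). A natural next question is how much of that improvement survives under distribution shift.

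## References

- D. Drusvyatskiy and L. Xiao. Stochastic optimization with decision-dependent distributions. *Mathematics of Operations Research*, 2023. arXiv:2011.11173.
- R. Ge, Z. Li, W. Wang and X. Wang. Stabilized SVRG: Simple variance reduction for nonconvex optimization. *COLT*, 2019. arXiv:1905.00529.
- M. Gürbüzbalaban, A. Ozdaglar and P. Parrilo. On the convergence rate of incremental aggregated gradient algorithms. *SIAM Journal on Optimization*, 2017. arXiv:1506.02081.
- R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- T. Kehrenberg, J. Sanguino, J. A. Lozano and N. Quadrianto. Dissecting performative prediction: A comprehensive survey. arXiv:2602.10176, 2026.
- E. Landau. Einige Ungleichungen für zweimal differentiierbare Funktionen. *Proceedings of the London Mathematical Society*, 1913.
- Q. Li and H.-T. Wai. Stochastic optimization schemes for performative prediction with nonconvex loss. *NeurIPS*, 2024. arXiv:2405.17922.
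- Z. Li and J. Li. A simple proximal stochastic gradient method for nonsmooth nonconvex optimization. *NeurIPS*, 2018. arXiv:1802.04477.
- G. Malinovsky, A. Sailanbayev and P. Richtárik. Random reshuffling with variance reduction: New analysis and better rates. arXiv:2104.09342, 2021.
- C. Mendler-Dünner, J. C. Perdomo, T. Zrnic and M. Hardt. Stochastic optimization for performative prediction. *NeurIPS*, 2020.
- J. C. Perdomo, T. Zrnic, C. Mendler-Dünner and M. Hardt. Performative prediction. *ICML*, 2020.
- B. T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.
- S. J. Reddi, A. Hefny, S. Sra, B. Póczos and A. Smola. Stochastic variance reduction for nonconvex optimization. *ICML*, 2016. arXiv:1603.06160.
- P. Vernimmen and F. Glineur. Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145, 2025.
- T. Xie, D. Zhu, J. Liu, M. M. Khalili and X. Zhang. SPRINT-SVRG: Stochastic performative prediction with variance reduction. *Transactions on Machine Learning Research*, 2026. arXiv:2509.17304.

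## A Proof of Lemma 5.1

Fix an epoch, and let $M$ be the largest value of $\|v_t\|$ in it. Throughout the epoch, $\|\theta_t-\tilde\theta\|\le m\gamma M$. By Assumption 3.1(a), (2) and (5),

$$
\|v_t-\tilde g\|\le L\|\theta_t-\tilde\theta\|\le\frac M{16},\qquad
\|g_t-\tilde g\|\le(L+L_0\epsilon)\|\theta_t-\tilde\theta\|\le\frac M{16}.
$$

So all the $v_t$ and $g_t$ of the epoch lie in one ball of diameter $M/8$, and this ball contains a vector of norm $M$. Hence $\|v_t\|\ge\frac78M$ and $\|g_t-v_t\|\le\frac18M\le\frac17\|v_t\|$. ∎

## B Proof of Lemma 5.2

Write $g=g_t$, $v=v_t$ and $e=g-v$. Apply (1), and then the $L$-smoothness of $\mathcal J(\cdot;\theta_t)$ with $L\gamma\le\frac1{16}$:

$$
\mathcal V(\theta_{t+1})\le\mathcal J(\theta_{t+1};\theta_t)+\gamma L_1\epsilon\|v\|
\le\mathcal V(\theta_t)-\gamma\Big(\langle g,v\rangle-\tfrac1{32}\|v\|^2-L_1\epsilon\|v\|\Big). \tag{7}
$$

Since $L_1\epsilon\|v\|\le\frac18\|v\|^2+2L_1^2\epsilon^2$, it suffices to show that $\langle g,v\rangle-\frac34\|g\|^2\ge\frac5{32}\|v\|^2$. By Lemma 5.1,

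$$
\langle g,v\rangle-\tfrac34\|g\|^2=\tfrac14\|v\|^2-\tfrac12\langle e,v\rangle-\tfrac34\|e\|^2
\ge\big(\tfrac14-\tfrac1{14}-\tfrac3{196}\big)\|v\|^2=\tfrac8{49}\|v\|^2,
$$

and $\frac8{49}>\frac5{32}$. ∎

## C Proof of Theorem 5.3

Summing Lemma 5.2 over $t$ and using $\mathcal V\ge\ell^\star$ gives

$$
\tfrac34\gamma\sum_{t=0}^{T-1}\|g_t\|^2\le\Delta_0+2\gamma TL_1^2\epsilon^2 .
$$

This is (6), and it implies (4) whenever $0<\Gamma\le\frac34\gamma$. That range contains every $\Gamma$ allowed in Proposition 4.1, because $\Gamma_{m-1}\le\gamma$.

We next check that (3) implies (5). Since $L^2(1-L)\le\frac14$ and $\beta\ge4L$,

$$
C_0+C_1\ge p(0)+q(0)\ge\big(\tfrac12+2L^3\big)+\tfrac12\beta L_0\epsilon\ge2L(L+L_0\epsilon).
$$

Therefore $m\gamma\le\dfrac{L}{8(C_0+C_1)}\le\dfrac1{16(L+L_0\epsilon)}$.

This proves (4), in particular for $\Gamma=\gamma/8$. The last sentence of Proposition 4.1 also asserts that $\gamma/8\le\Gamma_k-\gamma/4$. The convergence bound no longer depends on this fact, and we check it only for completeness. By (3), $c_k-c_{k+1}\le(C_0+C_1)\gamma\le L/(8m)$ whenever $c_{k+1}\le L/4$. As $c_m=0$, every $c_k$ is at most $L/8$. The lower bound on $\beta$ and the second entry of (3) then give

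$$
\frac{\Gamma_k}\gamma\ge1-\frac{\frac18L+\frac12L_0\epsilon+\frac54L}{4L+\frac43L_0\epsilon}\ge\frac58 .\qquad∎
$$

## D Proofs of Propositions 5.5 and 5.6

Keep the notation of App. B and put $a=L_1\epsilon$. Inequality (7) does not use Assumption 3.1(b). Substituting $2\langle g,v\rangle=\|g\|^2+\|v\|^2-\|e\|^2$ into it gives

$$
\|g\|^2\le\frac2\gamma\big(\mathcal V(\theta_t)-\mathcal V(\theta_{t+1})\big)+R,\qquad R=\|e\|^2-\tfrac{15}{16}\|v\|^2+2a\|v\| .
$$

The first term telescopes, so for both upper bounds it remains to bound $R$.

**Proof of Proposition 5.5.** (i) By Lemma 5.1 and $\frac{15}{16}-\frac1{49}\ge\frac{11}{12}$,

$$
R\le2a\|v\|-\tfrac{11}{12}\|v\|^2\le\tfrac{12}{11}a^2 .
$$

(ii) Take $d=1$, $\mathcal Z=\mathbb R$ and $z_i(\theta)=\epsilon\theta$ for all $i$, so that $\mathcal D$ is $\epsilon$-sensitive. Let

$$
\ell(z;\theta)=\lambda L_1\sin\frac{\epsilon\theta-z}\lambda,\qquad\lambda=\max\Big\{\frac{L_1\epsilon^2}L,\frac{L_1\epsilon}{L_0}\Big\}.
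$$

Then $\ell\ge-\lambda L_1$ and $|\partial_z\ell|\le L_1$. Also $|\partial_\theta^2\ell|\le L_1\epsilon^2/\lambda\le L$ and $|\partial_z\partial_\theta\ell|\le L_1\epsilon/\lambda\le L_0$. All the assumptions hold, and $\nabla\mathcal J(\theta;\theta)=L_1\epsilon\cos0=L_1\epsilon$ for every $\theta$. ∎

**Proof of Proposition 5.6.** Let $r=\|\theta_t-\tilde\theta\|$. The estimates on $v_t$ in App. A use only Assumption 3.1(a) and $m\gamma L\le\frac1{16}$. They give $\|v\|\ge\frac78M$, and hence $Lr\le M/16\le\|v\|/14$.

In place of (2) we use the interpolation argument of Landau (1913). The function $f=\mathcal J(\cdot;\theta_t)-\mathcal J(\cdot;\tilde\theta)$ is $2L$-smooth, and $|f|\le ar$ by (1). For every unit vector $u$ and every $h>0$,

$$
2h\langle\nabla f(\tilde\theta),u\rangle\le f(\tilde\theta+hu)-f(\tilde\theta-hu)+2Lh^2\le2ar+2Lh^2 .
$$

Optimizing over $u$ and $h$ yields $\|\nabla f(\tilde\theta)\|\le2\sqrt{aLr}$. Since

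$$
e=\big(g-\nabla\mathcal J(\tilde\theta;\theta_t)\big)+\nabla f(\tilde\theta)+(\tilde g-v),
$$

we obtain $\|e\|\le2Lr+2\sqrt{aLr}$. Thus $\|e\|^2\le8L^2r^2+8aLr\le\frac2{49}\|v\|^2+\frac47a\|v\|$, and

$$
R\le\tfrac{18}7a\|v\|-\tfrac78\|v\|^2\le\tfrac{648}{343}a^2\le2a^2 .\qquad∎
$$
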